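\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\setC}{\mathsf{C}}
\newcommand{\nall}{\mathsf{n}}
\newcommand{\npot}{\mathsf{n}_{\mathrm{pot}}}
\newcommand{\poly}{H^{O(1)}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{A complexity staircase for Nash equilibrium seeking with biased local oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}
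\maketitle

\begin{abstract}
We study strongly monotone, Lipschitz games with $N$ players and a fixed condition number $\kappa>1$. Each player estimates its gradient with bias at most $b$ and variance at most $\sigma^2$, and every player's residual must be brought below $\eps$. Fix the ratio $\eps/b$ in an interval $(2k,2k+2)$, where $k\ge1$ is an integer, and let $N$ grow. We prove that every randomized method needs $(1+\sigma^2/\eps^2)N^{1/k}$ samples per player, up to logarithmic factors, even for potential games with scalar actions. A double-loop dead-zone scheme attains this bound for all potential games in the class. Without a potential, it attains the exponent up to a factor that depends only on $\kappa$. For a fixed ratio $\eps/b<2$, the complexity is at least $\exp(N^{\Omega(1)})$. Consequently, with or without a potential, the complexity is polylogarithmic in $N$ if and only if $b=O(\eps\log\log N/\log N)$.
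\end{abstract}

\begin{IEEEkeywords}
Stochastic generalized Nash equilibrium, biased oracles, lower bounds, multi-agent systems
\end{IEEEkeywords}

\section{Introduction}
Generalized Nash equilibrium problems describe selfish agents whose costs and feasible sets are coupled \cite{FK}. Operator splitting provides distributed methods for them, both with exact gradients \cite{YP} and with sampled ones \cite{FG}. When an agent obtains its samples from a simulator, they carry a systematic error in addition to noise.

Tao, Iannelli, Marschner, Staudigl, Shanbhag and Cui \cite{Tao} account for this error. They propose a variance-reduced forward-backward-forward scheme and give a linear rate under strong monotonicity, provided that the bias decays as the batch size grows. Both the bias and the final error are measured in the Euclidean norm of a vector that stacks all $N$ players.

An approximate equilibrium, however, must satisfy each player, and the accuracy of a simulator is also a property of one player. If every simulator has bias $b$, the stacked bias can be $b\sqrt N$. A Euclidean analysis therefore certifies a residual $\eps$ for each player only when $b=O(\eps/\sqrt N)$. We determine how far this requirement can be relaxed, and at what cost.

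Table~\ref{tab} places the question among earlier results. Inexact oracles are well studied for objective values and gap functions \cite{JNT,DGN,Hu}, including oracles with coordinatewise errors \cite{FGV}. Biased stochastic gradient descent reaches a Euclidean gradient norm of the order of the Euclidean bias \cite{AS}. For unbiased oracles, the complexity of making the Euclidean residual small is known up to logarithms, in convex optimization \cite{Foster} and in monotone problems \cite{CL,LK,Ala,JLZ}. Biased variance-reduced estimators for inclusions are analyzed in \cite{TN}, and small gradients in non-Euclidean norms are obtained from exact oracles in \cite{DG}. Exponential query bounds hold for general fixed points and games \cite{HPV,Bab}, but these do not apply to well-conditioned monotone games, which exact gradients solve in $O(\log N)$ iterations. We know of no earlier lower bound for such games that couples the bias with the number of players.

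\noindent\textbf{Contributions:} Consider strongly monotone, Lipschitz games with a fixed condition number $\kappa>1$, and let $N\to\infty$. In the first three statements the ratio $\eps/b$ is fixed as well.
\begin{itemize}
\item If $2k<\eps/b<2k+2$ for an integer $k\ge1$, every method needs $\tilde\Omega((1+\sigma^2/\eps^2)N^{1/k})$ samples per player. This includes centralized and variance-reduced methods, and it holds even for $\sigma=0$.
\item If $\eps/b<2$, every method needs $\exp(N^{\Omega(1)})$ samples.
\item A dead-zone scheme matches the first bound for potential games, so the exact exponent is $1/\lfloor\eps/2b\rfloor$. For general games it achieves the exponent $1/(k\alpha)$ for any positive $\alpha<\frac2\pi\arcsin(1/\kappa)$.
\item For both classes, $\eps\log\log N/\log N$ is the largest order of bias that permits a complexity polylogarithmic in $N$.
\end{itemize}

Several tools are borrowed. The lower bound uses hidden chains in the manner of \cite{CDHS}, Bernoulli thinning as in \cite{Arj}, and the fixed-point bound of \cite{HPV,Bab}. Its accumulation of errors on shrinking groups resembles the adversary in cup games \cite{DS}. The algorithm uses a dead zone, a classical device in adaptive control \cite{PN} that appears in optimization as dry friction \cite{AA}. For games without a potential we add fractional-order weights \cite{Lub} and use a multiplier argument in the spirit of \cite{ZF}.

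\begin{table}[t]
\caption{Guarantees under local bias $b$}
\label{tab}
\centering\footnotesize
\renewcommand\arraystretch{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Paper & Error measure & Bias & Bounds\\
\hline
\cite{Tao} & stacked distance & vanishing & upper\\
\hline
\cite{AS} & stacked gradient & $O(\eps/\sqrt N)$ & upper\\
\hline
\cite{Foster,CL,LK} & stacked residual & none & both\\
\hline
This work & worst player's residual & $b<\eps/2$ & both\\
\hline
\end{tabular}
\end{table}

\subsection{Preliminaries}
The Euclidean norm is $\norm{\cdot}$. For a vector $v=(v_1,\dots,v_N)$ with one block per player, let $\norm{v}_\infty=\max_i\norm{v_i}$ and $\norm{v}_1=\sum_i\norm{v_i}$. The subdifferential and proximal map of a closed convex function $g$ are $\partial g$ and $\prox_g$. A tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\log N$.

\subsection{Motivating examples}
\subsubsection{Cournot markets with private simulators}
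In the networked Cournot game of \cite{YP,Tao}, firm $i$ has a convex quadratic cost $c_i$ and sells $u_{ij}$ in market $j$. The mean price is $q_j-p_jS_j$, where $S_j=\sum_iu_{ij}$ and $p_j>0$. This game has the strongly convex potential
\[
\sum_ic_i(u_i)+\sum_j\Big[\frac{p_j}2\Big(S_j^2+\sum_iu_{ij}^2\Big)-q_jS_j\Big].
\]
A firm that estimates its marginal revenue from a truncated simulation incurs a bias, and this bias does not shrink when more firms enter.

\subsubsection{How small errors pile up}
Suppose that a group of players all read the gradient value $b$. Most have true gradient $0$, but a few have $2b$, and nobody can tell which. Within that minority, a subgroup may read $3b$ while a few of its members have $4b$, and so on. Such a subgroup is visible and can be corrected. The correction, however, may create the same pattern in another subgroup of the minority. The minority is then discovered only one subgroup at a time. Section~\ref{sec:lower} builds $k$ nested searches of this kind, each of length about $N^{1/k}$, into a potential whose Hessian is nearly the identity.

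\section{Stochastic Generalized Nash Equilibrium Problems}
\subsection{Game Formulation}
There are $N\ge2$ players. Player $i$ chooses $u_i\in\R^{n_i}$ to minimize $f_i(u_i,u_{-i})+g_i(u_i)$, subject to shared affine constraints if there are any. The function $f_i$ is differentiable in $u_i$, and $g_i$ is closed and convex with compact domain. Let $g$ be the sum of the $g_i$ and the convex indicator of the shared constraints, and let $\setC\neq\emptyset$ be its domain. With the pseudogradient $F=(\nabla_{u_i}f_i)_{i}$, a variational equilibrium is a solution of $0\in F(u)+\partial g(u)$.

\begin{assumption}\label{as:game}
The map $F$ is $\mu$-strongly monotone and $\ell$-Lipschitz on $\setC$. The domain of each $g_i$ has diameter at most $D$.
\end{assumption}

Put $\kappa=\ell/\mu$. The game is a \emph{potential game} if $F$ is the gradient of a function $P$. Under Assumption~\ref{as:game}, the inclusion $r\in F(u)+\partial g(u)$ has a unique solution for every vector $r$. We measure accuracy by the residual of the worst player,
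\[
\res(u)=\inf\{\norm{v}_\infty: v\in F(u)+\partial g(u)\},
\]
which is infinite outside $\setC$. If $\res(u)\le\eps$, strong convexity shows that no player can gain more than $\eps^2/(2\mu)$ by a feasible unilateral deviation.

\subsection{Stochastic Game Setup}
The function $g$ and all parameters are known, while $F$ is accessible only through a simulator $\tilde F(u,\xi)$.

\begin{assumption}\label{as:oracle}
For every player $i$ and every $u\in\setC$,
\begin{align*}
\norm{\E\tilde F_i(u,\xi)-F_i(u)}&\le b,\\
\E\norm{\tilde F_i(u,\xi)-\E\tilde F_i(u,\xi)}^2&\le\sigma^2.
\end{align*}
\end{assumption}

\begin{definition}
In one \emph{call}, a method submits up to $N$ profiles, a fresh independent $\xi$ is drawn, and $\tilde F(\cdot,\xi)$ is returned at all of them. Let $\nall$ be the least number of calls with which some randomized method returns a point with $\res\le\eps$, with probability at least $2/3$, on every instance satisfying Assumptions~\ref{as:game} and~\ref{as:oracle}. Let $\npot\le\nall$ be the same quantity for potential games.
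\end{definition}

A call costs one sample per player. Allowing several profiles covers the two-point differences of \cite{Tao}, and also lets each player query a profile of its own. Our algorithm uses one profile per call.

\section{A Double-Loop Dead-Zone Scheme}
\subsection{Local estimators}
Let $k\ge1$ be an integer and $\delta\in(0,1]$, with $\eps\ge(2k+\delta)b$. Set
\[
\bar b=\frac{\eps}{2k+\delta},\qquad \gamma=\frac{\delta\bar b}{4k},\qquad \beta=\bar b+\gamma .
\]
At a profile $u$, player $i$ forms $G$ independent batch means, each from $1+\lfloor36\sigma^2/\gamma^2\rfloor$ samples. Its estimate $\hat F_i(u)$ is a batch mean lying within $2\gamma/3$ of more than half of the batch means, or an arbitrary one if there is none. This is the median trick of \cite{NY}.

By Chebyshev's inequality, each batch mean is within $\gamma/3$ of its expectation with probability at least $3/4$. If more than half are, then $\hat F_i(u)$ is within $\gamma$ of that expectation. Hoeffding's inequality gives
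\begin{equation}\label{eq:mom}
\mathbb P\big(\norm{\hat F_i(u)-F_i(u)}>\beta\big)\le e^{-G/8}.
\end{equation}

\subsection{The algorithm}
Call $\alpha$ \emph{admissible} if $0<\alpha<\frac2\pi\arcsin(1/\kappa)$, or if $\alpha=1$ and the game is a potential game. Define
\[
\pi_t=\prod_{m=1}^t\Big(1-\frac\alpha m\Big),\qquad \omega_m=\pi_{m-1}-\pi_m\ge0 ,
\]
so that $\pi_0=1$ and $\pi_t+\sum_{m=1}^t\omega_m=1$. The binomial series gives, for complex $|X|\le1$,
\begin{gather}
1-\sum_{m\ge1}\omega_mX^m=(1-X)^\alpha,\label{eq:gf}\\
\sum_{t<T}\pi_t=\prod_{m=1}^{T-1}\Big(1+\frac{1-\alpha}m\Big)\le e\,T^{1-\alpha}.\label{eq:pisum}
\end{gather}

\begin{algorithm}[t]
\caption{Double-loop dead-zone scheme}\label{alg}
(1) From any point of $\setC$, perform $T_0+1$ steps
\[
u\leftarrow\prox_{(\mu/\ell^2)g}\big(u-(\mu/\ell^2)\hat F(u)\big).
\]
Call the result $z^0$.\\
(2) For $j=1,\dots,k$, put $\tau=(2j-1)\beta$ and do (3) and (4).\\
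(3) For $t=0,\dots,T-1$, compute
\begin{align*}
\bar u^t&=\pi_tz^{j-1}+\textstyle\sum_{m=1}^t\omega_mu^{t-m},\\
u^t&=\argmin_u\big\{\inner{\hat F(\bar u^t),u}+g(u)\\
&\hspace{22mm}+\tau\norm{u-\bar u^t}_1+\ell\norm{u-\bar u^t}^2\big\}.
\end{align*}
(4) Draw $t$ uniformly from $\{0,\dots,T-1\}$ and put $z^j=u^t$.\\
(5) Return $z^k$.
\end{algorithm}

In Algorithm~\ref{alg}, a player ignores readings below the threshold $\tau$, and each outer iteration raises $\tau$ by $2\beta$. For $\alpha=1$, the point $\bar u^t$ is simply the previous iterate.

Without shared constraints, every step separates across the players, who need only their neighbors' actions and a common random index. With shared constraints, each step is a coupled convex program with known data. It consumes no samples, and we do not count the communication needed to solve it.

\section{Complexity analysis}
\subsection{Background}
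We use Babichenko's randomized version \cite{Bab} of the lower bound of Hirsch, Papadimitriou and Vavasis \cite{HPV}.

\begin{lemma}[\cite{Bab}]\label{lem:brouwer}
There are absolute constants $\lambda,\eps_0,c_0,d_0>0$ with the following property. Let $d\ge d_0$. No randomized algorithm using at most $2^{c_0d}$ evaluations finds, with probability at least $1/3$, a point with $\norm{y-f_0(y)}_\infty\le\eps_0$ for every map $f_0:[0,1]^d\to[0,1]^d$ that is $\lambda$-Lipschitz in the maximum norm.
\end{lemma}

The constant $1/3$ is immaterial, since one evaluation verifies a candidate. Given $f_0$, let $\Pi$ be the projection onto $[0,1]^d$ and put
\[
f(y)=\tfrac14+\tfrac12f_0\big(\Pi(2y-\tfrac12)\big),\qquad \eps_1=\eps_0/4,
\]
with constants added coordinatewise. Then $f:\R^d\to[\frac14,\frac34]^d$ is $\lambda$-Lipschitz. We say that $y$ \emph{solves} $f$ if $\norm{y-f(y)}_\infty\le2\eps_1$. In that case $\Pi(2y-\frac12)$ is an $\eps_0$-fixed point of $f_0$.

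\subsection{Lower bound}\label{sec:lower}
We first construct a normalized game with scalar actions $x_i$ and bias close to $1$. Fix integers $k\ge0$, $d,w\ge2$ and $R\ge1$, and numbers $\rho,\theta\in(0,\frac12]$. Put
\[
H=\frac{(k+2)dw}{\rho\theta},\qquad \eta=\frac1{12(k+1)},\qquad \vartheta_j=\frac14-3j\eta .
\]
Note that $\vartheta_{k+1}=0$. The symbol $\poly$ denotes a power of $H$ with an absolute exponent. The integer $q\ge2/\eta$ will be chosen in Lemma~\ref{lem:inst}.

\emph{The forest.} The players are the leaves of a forest with $d$ roots, which have depth $0$. A node of depth $j<k$ has $qR$ children. A node of depth $k$ has $qw$ children, which are leaves. The number of players is thus
\[
N'=dqw(qR)^k .
\]
Let $S_v$ be the set of players at or below the node $v$.

Each internal node has a secret ordered \emph{list} of distinct children. It has length $R$ at depths below $k$ and length $w$ at depth $k$. Let $L_v\subset S_v$ be the union of the sets $S_{v'}$ over the listed children $v'$, so that $|L_v|=|S_v|/q$. The \emph{predecessors} of a listed node are the $w$ entries just before it, or all earlier entries if there are fewer.

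\emph{The gates.} Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi(t)+\chi(1-t)=1$. For a sign $s=\pm1$ and a node $v$ of depth $j$, define
\begin{gather*}
m_v^s(x)=\frac1{|S_v|}\sum_{i\in S_v}\chi\Big(\frac12+\frac{sx_i}{2\rho}\Big),\\
\Gamma_v^s=\chi\Big(1+\frac{m_v^s-\vartheta_j}\eta\Big),\qquad
\Lambda_v^s=\chi\Big(1-\frac{m_v^s-\vartheta_j}\eta\Big).
\end{gather*}
Then $m_v^-=1-m_v^+$. Also, $\Gamma_v^s=1$ if $m_v^s\ge\vartheta_j$, and $\Lambda_v^s=1$ if $m_v^s\le\vartheta_j$.

Call $v$ \emph{$s$-open} at $x$ if $m_v^s\ge\vartheta_j+\eta$. An open node has $\Lambda_v^s=0$, and an open leaf $i$ has $sx_i>-\rho$. For an internal node $v$,
\begin{equation}\label{eq:open}
\Gamma_v^s>0\ \Longrightarrow\ \text{a fraction $\ge\eta$ of its children is $s$-open}.
\end{equation}
Indeed, the children's values lie in $[0,1]$ and their average exceeds $\vartheta_j-\eta$, while a child that is not open has a value below $\vartheta_j-2\eta$.

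The \emph{activity} $a_v^s(x)\in[0,1]$ of an internal node is defined recursively. For a root, $a_v^s=\Gamma_v^s$. For an internal child $v'$ of $v$, put $a_{v'}^s=0$ if $v'$ is not listed, and otherwise
\[
a_{v'}^s=a_v^s\,\Gamma_{v'}^s\prod_{v''\text{ predecessor of }v'}\Lambda_{v''}^s .
\]

\emph{The signs.} Let $y(x)\in[0,1]^d$ collect the values $m_l^+(x)$ of the roots $l$. Let $\bar f$ be the convolution of $f$ with a centered Gaussian of covariance $\varsigma^2I$, and put
\[
Z_l^s=\chi\Big(\frac{s(y_l-\bar f_l(y))}{\eps_1}\Big),\qquad
\hat Z_l^s=\chi\Big(\frac{s(y_l-f_l(y))}{\eps_1}\Big).
\]
Since $\norm{\bar f-f}_\infty\le\lambda\varsigma\sqrt d$, we can choose $1/\varsigma=\poly$ so that, everywhere,
\begin{equation}\label{eq:smooth}
\norm{\bar f-f}_\infty\le\eps_1,\qquad |Z_l^s-\hat Z_l^s|\le\frac\rho{8(k+1)} .
\end{equation}
The first and second partial derivatives of $\bar f$ are then bounded by $\poly$. At most one of $Z_l^+,Z_l^-$ is nonzero, and likewise for $\hat Z_l^\pm$.

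\emph{The game and its oracle.} Let $\phi(t)=\int_0^t\chi(2-|r|/K)\,dr$, where $K$ is a sufficiently large absolute multiple of $(k+1)/\theta$. Then $0\le\phi'\le1$, $\phi'=1$ on $[-2k-3,2k+3]$, $|\phi|\le\poly$ and $|\phi''|\le\theta/(8k+8)$. For an internal node $v$ in the tree with root $l$, put
\[
A_v^s=Z_l^sa_v^s,\qquad B_v=\sum_{i\in L_v}\phi(x_i).
\]
Every player has the action set $[-2k-3,2k+3]$ and the cost
\[
P(x)=\tfrac12\norm x^2+2\sum_{s=\pm1}s\sum_{v\text{ internal}}A_v^s(x)B_v(x).
\]
If player $i$ has the ancestors $l=v_0,v_1,\dots,v_k$, its biased reading is
\begin{equation}\label{eq:W}
W_i(x)=x_i+\phi'(x_i)\sum_{s=\pm1}s\hat Z_l^s\Big(2\sum_{j=0}^ka_{v_j}^s-a_{v_0}^s\Big).
\end{equation}
The map $W$ is Lipschitz and satisfies $\norm{W(x)-x}_\infty\le2k+1$. Given the lists, one evaluation of $f_0$ determines $W(x)$.

\begin{lemma}\label{lem:inst}
One can choose $q\le\poly$, independently of $R$, $f$ and the lists, so that the following hold for all $x\in\R^{N'}$.
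\begin{itemize}
\item[(a)] $(1-\theta)I\preceq\nabla^2P(x)\preceq(1+\theta)I$.
\item[(b)] With a remainder $|r_i|\le\rho/2$,
\[
\partial_iP=x_i+2\phi'(x_i)\sum_{s}sZ_l^s\sum_{j:\,i\in L_{v_j}}a_{v_j}^s+r_i .
\]
\item[(c)] $\norm{W(x)-\nabla P(x)}_\infty\le1+\rho$.
\item[(d)] If $x$ is feasible, then $\res(x)=\norm{\nabla P(x)}_\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
Until $q$ is chosen, all bounds $\poly$ are independent of it. For an internal node $v$, let $\mathcal D(v)$ consist of all roots, $v$, its ancestors, and the predecessors of these nodes. The function $A_v^s$ is either zero or a product of at most $1+(k+1)(w+1)$ factors with values in $[0,1]$. It depends only on the variables $m_u^+$ with $u\in\mathcal D(v)$. There are at most $\poly$ of these, and the first and second partial derivatives with respect to them are bounded by $\poly$.

Fix a node $u$ that is not a root. If $u\in\mathcal D(v)$, then $v$ lies at or below $u$, or at or below one of the at most $w$ siblings that have $u$ as a predecessor. Nodes of equal depth have disjoint player sets. Treating roots in the same way, we get for every internal $u$
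\begin{equation}\label{eq:count}
\sum_{v:\,u\in\mathcal D(v)}|S_v|\le(k+1)\max\{d,w+1\}\,|S_u| .
\end{equation}

(a) Let primes on $m$, $A$ and $B$ denote derivatives in a direction $\zeta$. Put
\[
\nu_u^2=\frac1{|S_u|}\sum_{i\in S_u}\zeta_i^2,\qquad \bar\nu_v^2=\sum_{u\in\mathcal D(v)}\nu_u^2 .
\]
We have $|(m_u^+)'|\le\poly\nu_u$ and $|(m_u^+)''|\le\poly\nu_u^2$. Hence $|(A_v^s)'|\le\poly\bar\nu_v$ and $|(A_v^s)''|\le\poly\bar\nu_v^2$. Since $|L_v|=|S_v|/q$,
\begin{gather*}
|B_v|\le\poly\frac{|S_v|}q,\qquad |B_v'|\le\frac{|S_v|\nu_v}{\sqrt q},\\
|B_v''|\le\frac{\theta|S_v|\nu_v^2}{8(k+1)} .
\end{gather*}
Moreover, $\sum_v|S_v|\nu_v^2=(k+1)\norm\zeta^2$, so \eqref{eq:count} gives $\sum_v|S_v|\bar\nu_v^2\le\poly\norm\zeta^2$. The product rule now yields
\[
\big|\zeta^\top(\nabla^2P-I)\zeta\big|\le\Big(\frac{\poly}{\sqrt q}+\frac\theta2\Big)\norm\zeta^2 .
\]
This proves (a) when $q$ is at least a suitable power of $H$.

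(b) The remainder is $r_i=2\sum_{s,v}sB_v\,\partial_iA_v^s$. The derivative $\partial_im_u^+$ vanishes unless $i\in S_u$, and is then at most $\poly/|S_u|$. By \eqref{eq:count},
\[
|r_i|\le\frac{\poly}q\sum_{j=0}^k\frac1{|S_{v_j}|}\sum_{v:\,v_j\in\mathcal D(v)}|S_v|\le\frac{\poly}q .
\]
Take $q=\lceil H^{C_0}\rceil$ with an absolute $C_0$ large enough for (a), (b) and $q\ge2/\eta$.

(c) Activities do not increase along the path $v_0,\dots,v_k$. If $i\notin L_{v_j}$, all activities after $v_j$ vanish. Hence the sum over $j$ in (b) omits at most one nonzero term of $\sum_ja_{v_j}^s$, and this term lies in $[0,a_{v_0}^s]$. Therefore
\[
\Big|2\sum_{j:\,i\in L_{v_j}}a_{v_j}^s-\Big(2\sum_{j}a_{v_j}^s-a_{v_0}^s\Big)\Big|\le a_{v_0}^s\le1 .
\]
Only one sign has $Z_l^s\ne0$. By \eqref{eq:smooth}, replacing $Z$ with $\hat Z$ costs at most $\rho/2$, and so does $r_i$.

(d) By (b), $|\partial_iP-x_i|<2k+3$. At an endpoint of the action set, $\partial_iP$ thus has the sign of $x_i$. Adding an element of the normal cone cannot reduce its modulus.
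\end{proof}

We now draw the lists independently and uniformly at random, and show that a method learns at most $w$ entries of each list per round.

\begin{lemma}\label{lem:hide}
Let $N'\le N$ and $w\ge(2/\eta)\ln(40N^3)$. Fix $f$ and a deterministic method that queries $W$ in $Q$ rounds, at no more than $N$ points per round, and returns $\hat x$. If $k\ge1$, assume $(Q+1)w\le R$. With probability at least $9/10$, either $y(\hat x)$ solves $f$ or $\res(\hat x)\ge2k+2-2\rho$.
\end{lemma}
\begin{proof}
Define $W^{[t]}$ by \eqref{eq:W} after cutting every list of depth below $k$ to its first $tw$ entries. Consider the auxiliary run in which round $t$ is answered by $W^{[t]}$, and regard its output as a query of round $Q+1$. The queries of round $t$ depend only on the first $(t-1)w$ entries of these lists. They do not depend on the lists of depth $k$.

A \emph{fresh window} in round $t$ is a run of $w$ consecutive entries of a list of depth below $k$, all at positions beyond $(t-1)w$. In round $Q+1$, each entire list of depth $k$ also counts as a fresh window. Call a query $x$ \emph{lucky} if, for some sign $s$ and some node $v$ with $\Gamma_v^s(x)>0$, a fresh window of $v$ contains no $s$-open node.

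Condition on the entries that determine a query. A fresh window is then a uniform sample, without replacement, from the remaining children of $v$. By \eqref{eq:open}, a fraction at least $\eta-1/q\ge\eta/2$ of these is open. The window misses them all with probability at most $e^{-\eta w/2}$.

If $k\ge1$, there are at most $N(Q+1)\le N^2$ queries and at most $N$ windows of depth below $k$. For every $k$, there are at most $N$ windows of depth $k$, and they concern only the output. So a lucky query occurs with probability at most $4N^3e^{-\eta w/2}\le1/10$. Suppose that none occurs.

Let $x$ be a query of round $t\le Q$, and let $v'$ be an internal node at a position beyond $tw$ in the list of $v$. Its predecessors form a fresh window. For each $s$, either $\Gamma_v^s=0$ or one of these predecessors is open. In both cases $a_{v'}^s(x)=0$. Hence $W^{[t]}(x)=W(x)$, and by induction the auxiliary run is the actual run.

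Suppose that $\hat x$ is feasible and that $y=y(\hat x)$ does not solve $f$. Then $s(y_l-f_l(y))>2\eps_1$ for some root $l$ and sign $s$. By \eqref{eq:smooth}, $Z_l^s=1$ and $Z_l^{-s}=0$. Since $f_l\in[\frac14,\frac34]$, we also have $m_l^s\ge\frac14=\vartheta_0$, and so $a_l^s=1$.

We now descend from $l$. Let $v$ have depth $j<k$ and $a_v^s=1$. The last $w$ entries of its list form a fresh window, so the list contains an open node. Let $v'$ be the first entry with $m_{v'}^s\ge\vartheta_{j+1}$. Then $\Gamma_{v'}^s=1$, and all its predecessors have $\Lambda^s=1$. Thus $a_{v'}^s=1$.

At depth $k$, the list contains an open leaf $i$, so $s\hat x_i>-\rho$. All $k+1$ ancestors $v_j$ of this player have activity $1$ and satisfy $i\in L_{v_j}$. Lemma~\ref{lem:inst}(b) gives $s\,\partial_iP(\hat x)\ge2k+2-2\rho$, and Lemma~\ref{lem:inst}(d) completes the proof.
\end{proof}

\begin{theorem}[\textbf{Lower bound}]\label{thm:lower}
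Let $\kappa>1$ and $D\ge6\eps/\mu$. Suppose that $\eps\le(2k+2-\delta)b$ for an integer $k\ge0$ and some $\delta\in(0,1]$. Put
\[
\theta=\min\Big\{\frac12,\frac{\kappa-1}{\kappa+1}\Big\},\qquad M=\frac{(k+2)\ln(2N)}{\delta\theta}.
\]
There are absolute constants $C,c>0$ such that the following hold.
\begin{itemize}
\item[(a)] If $k\ge1$ and $N^{1/k}\ge M^C$, then
\[
\npot\ge\Big(1+\frac{\sigma^2}{\eps^2}\Big)\frac{N^{1/k}}{M^C}.
\]
\item[(b)] If $k=0$ and $N$ is large enough in terms of $\delta$ and $\kappa$, then $\npot\ge(1+\sigma^2/\eps^2)\exp(N^c)$.
\end{itemize}
\end{theorem}
\begin{proof}
Decreasing $b$ shrinks the class, so assume $\eps=(2k+2-\delta)b$. Then $(2k+1)b\le\eps$. Set $\rho=\delta/(2k+5)$ and $w=\lceil(2/\eta)\ln(40N^3)\rceil$. We will choose $d$ and $R$ with $N'\le N$. The remaining players get the cost $x_i^2/2$ and exact readings, and we add these costs to $P$.

\emph{Scaling.} Put
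\[
b_0=\frac b{1+\rho},\qquad \varrho=\frac{(1-\theta)b_0}\mu,\qquad p=\frac{\eps^2}{\eps^2+\sigma^2}.
\]
With $u=\varrho x$ and $\xi\sim\mathrm{Bernoulli}(p)$, let
\[
F(u)=b_0\nabla P(x),\qquad \tilde F(u,\xi)=b_0\Big(x+\frac\xi p\big(W(x)-x\big)\Big).
\]
By Lemma~\ref{lem:inst}, $F$ is a $\mu$-strongly monotone, $\ell$-Lipschitz gradient, and each player's bias is at most $b$. Each variance is at most $b_0^2(2k+1)^2(1-p)/p\le\sigma^2$. Each action set has diameter $(4k+6)\varrho\le6\eps/\mu$. Finally, the choice of $\rho$ gives $b_0(2k+2-2\rho)>\eps$.

\emph{Reduction.} Let $d\ge d_0$ and $Q\ge1$ satisfy $NQ\le2^{c_0d}$, and also $(Q+1)w\le R$ if $k\ge1$. Suppose that a method succeeds on every instance with at most $Q/(10p)$ calls. Given $f_0$, draw the lists and simulate the method, aborting if more than $Q$ calls have $\xi=1$. By Markov's inequality, an abort has probability at most $1/10$.

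A call with $\xi=0$ returns $b_0x$, whatever the instance. After conditioning on the method's random seed and on the variables $\xi$, Lemma~\ref{lem:hide} therefore applies. Hence $y(\hat x)$ solves $f$ with probability at least $\frac23-\frac1{10}-\frac1{10}>\frac13$. The simulation evaluates $f_0$ at most $NQ$ times, which contradicts Lemma~\ref{lem:brouwer}. We conclude that
\[
\npot>\frac Q{10}\Big(1+\frac{\sigma^2}{\eps^2}\Big).
\]

\emph{Parameters.} For (a), take $d=\lceil\max\{2,d_0,2\log_2N/c_0\}\rceil$. Then $d,w,q\le M^{O(1)}$. Let
\[
R=\Big\lfloor\frac{N^{1/k}}{dq^2w}\Big\rfloor,\qquad Q=\Big\lfloor\frac Rw\Big\rfloor-1 .
\]
Then $N'\le N$ and $NQ\le N^2\le2^{c_0d}$. If $C$ is large enough, $Q\ge10N^{1/k}/M^C$.

For (b), we have $N'=dqw\le(dM)^{C'}$ with an absolute constant $C'$. Take $d=\lfloor N^{1/C'}/M\rfloor$ and $Q=\lfloor2^{c_0d}/N\rfloor$. The claim follows for any $c<1/C'$.
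\end{proof}

\begin{remark}
The hard games have no shared constraints, so the extended operator of \cite{Tao} reduces to $F$ and is strongly monotone. Our bounds on $F$ and $\tilde F$ hold on all of $\R^N$, and infeasible queries are allowed. Each map $\tilde F(\cdot,\xi)$ is Lipschitz, as required in \cite{Tao}, although its modulus is not bounded by $\ell$.
\end{remark}

\subsection{Upper bound}
We track the Euclidean size of the part of the residual that exceeds a threshold:
\[
\exc_\tau(u)=\inf\{\norm{v-r}: v\in F(u)+\partial g(u),\ \norm r_\infty\le\tau\}.
\]
The infimum is attained when it is finite, and $\res(u)\le\tau+\exc_\tau(u)$.

\begin{lemma}\label{lem:pass}
Let Assumption~\ref{as:game} hold and let $\alpha$ be admissible. Let $v\in(F+\partial g)(z)$ and $v^t\in(F+\partial g)(u^t)$ for $0\le t<T$. Put $\Delta^t=u^t-\pi_tz-\sum_{m=1}^t\omega_mu^{t-m}$. Then, for every vector $r$,
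\[
\sum_{t<T}\inner{v^t-r,\Delta^t}\ge-\frac{C_1}\ell\,T^{1-\alpha}\norm{v-r}^2,
\]
where $C_1$ depends only on $\kappa$ and $\alpha$.
\end{lemma}
\begin{proof}
Let $z^*$ solve $r\in(F+\partial g)(z^*)$, and put $E=\norm{v-r}$. Strong monotonicity gives
\begin{equation}\label{eq:dist}
\norm{z-z^*}\le E/\mu,\qquad \inner{v-r,z-z^*}\le E^2/\mu .
\end{equation}
If $\Psi\ge0$ is convex and $\psi^t\in\partial\Psi(u^t)$, Jensen's inequality gives
\[
\inner{\psi^t,\Delta^t}\ge\Psi(u^t)-\pi_t\Psi(z)-\sum_{m=1}^t\omega_m\Psi(u^{t-m}).
\]
Summing over $t$ and using $\sum_m\omega_m=1$, we obtain
\begin{equation}\label{eq:jensen}
\sum_{t<T}\inner{\psi^t,\Delta^t}\ge-\Psi(z)\sum_{t<T}\pi_t .
\end{equation}

For a potential game, let $\Psi$ be $P+g-\inner{r,\cdot}$ minus its minimum, which is attained at $z^*$. Take $\psi^t=v^t-r$. Convexity and \eqref{eq:dist} give $\Psi(z)\le E^2/\mu$, and the claim follows from \eqref{eq:jensen} and \eqref{eq:pisum}.

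For a general game, put $h^*=r-F(z^*)$ and take
\[
\Psi(u)=g(u)-g(z^*)-\inner{h^*,u-z^*},\qquad \psi^t=v^t-F(u^t)-h^*.
\]
By monotonicity of $F$,
\[
\Psi(z)\le\inner{v-F(z)-h^*,z-z^*}\le E^2/\mu .
\]
So \eqref{eq:jensen} handles the part $\psi^t$ of $v^t-r$. The remaining part is $x_t=F(u^t)-F(z^*)$. Put $y_t=u^t-z^*$, and extend both sequences by zero to all $t\in\mathbb Z$.

On finitely supported sequences, consider the bilinear form
\[
\mathcal B(x,y)=\sum_{t\in\mathbb Z}\Big\langle x_t,\ y_t-\sum_{m\ge1}\omega_my_{t-m}\Big\rangle .
\]
Its symmetric part is
\[
\mathcal S(x,y)=\frac12\sum_{m\ge1}\omega_m\sum_{t\in\mathbb Z}\inner{x_t-x_{t-m},y_t-y_{t-m}} .
\]
Let $\mathcal K=\mathcal B-\mathcal S$ be its skew part. By \eqref{eq:gf}, $\mathcal B$ has the Fourier symbol $(1-e^{\mathrm i\varphi})^\alpha$, whose argument is at most $\alpha\pi/2$ in modulus. Parseval's identity and the Cauchy--Schwarz inequality give, for any two such sequences,
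\[
|\mathcal K(x,y)|\le\tan(\alpha\pi/2)\sqrt{\mathcal S(x,x)\,\mathcal S(y,y)} .
\]

For our sequences, $x_t=F(z^*+y_t)-F(z^*)$ for every $t\in\mathbb Z$. Thus $\mathcal S(x,y)\ge\mu\mathcal S(y,y)$ and $\mathcal S(x,x)\le\ell^2\mathcal S(y,y)$. It follows that
\[
\mathcal S(x-\mu y,x-\mu y)\le(\ell^2-\mu^2)\,\mathcal S(y,y).
\]
Since $\mathcal K(x,y)=\mathcal K(x-\mu y,y)$, we get $\mathcal B(x,y)\ge\mu'\mathcal S(y,y)$ with
\[
\mu'=\mu-\tan(\alpha\pi/2)\sqrt{\ell^2-\mu^2}.
\]
Admissibility means that $\mu'>0$. Keeping only the terms with $m>t\ge0$ shows that $\mathcal S(y,y)\ge\frac12\sum_{t<T}\pi_t\norm{y_t}^2$. Therefore
\begin{align*}
\sum_{t<T}\inner{x_t,\Delta^t}&=\mathcal B(x,y)-\sum_{t<T}\pi_t\inner{x_t,z-z^*}\\
&\ge\sum_{t<T}\pi_t\Big(\frac{\mu'}2\norm{y_t}^2-\kappa E\norm{y_t}\Big)\\
&\ge-\frac{\kappa^2E^2}{2\mu'}\sum_{t<T}\pi_t .
\end{align*}
Add \eqref{eq:jensen} and apply \eqref{eq:pisum}.
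\end{proof}

\begin{proposition}[\textbf{One outer iteration}]\label{prop:stage}
Let Assumption~\ref{as:game} hold and let $\alpha$ be admissible. If all estimates in outer iteration $j$ satisfy $\norm{\hat F-F}_\infty\le\beta$, then
\[
\frac1T\sum_{t<T}\exc_{2j\beta}(u^t)^2\le\frac{9C_1}{T^\alpha}\exc_{2(j-1)\beta}(z^{j-1})^2 .
\]
\end{proposition}
\begin{proof}
Put $\Delta^t=u^t-\bar u^t$ and $e^t=\hat F(\bar u^t)-F(\bar u^t)$. The optimality condition of step (3) is
\[
\hat F(\bar u^t)+h^t+\tau\zeta^t+2\ell\Delta^t=0,
\]
where $h^t\in\partial g(u^t)$, $\norm{\zeta^t}_\infty\le1$ and $\inner{\zeta^t,\Delta^t}=\norm{\Delta^t}_1$. Hence $v^t=F(u^t)+h^t$ satisfies
\begin{equation}\label{eq:vt}
v^t=-(e^t+\tau\zeta^t)+\big(F(u^t)-F(\bar u^t)-2\ell\Delta^t\big).
\end{equation}
The first term has $\norm\cdot_\infty$-norm at most $\tau+\beta=2j\beta$. Thus $\exc_{2j\beta}(u^t)\le3\ell\norm{\Delta^t}$.

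Let $(v,r)$ attain $\exc_{2(j-1)\beta}(z^{j-1})$. Then $\norm{e^t+r}_\infty\le\tau$, so $\inner{e^t+r+\tau\zeta^t,\Delta^t}\ge0$. By \eqref{eq:vt},
\[
\inner{v^t-r,\Delta^t}\le-\ell\norm{\Delta^t}^2 .
\]
Sum over $t$ and apply Lemma~\ref{lem:pass} with $z=z^{j-1}$.
\end{proof}

\begin{theorem}[\textbf{Upper bound}]\label{thm:upper}
Let Assumptions~\ref{as:game} and~\ref{as:oracle} hold, and let $\alpha$ be admissible. Suppose that $\eps\ge(2k+\delta)b$ for an integer $k\ge1$ and some $\delta\in(0,1]$. For suitable $T_0$, $T$ and $G$, Algorithm~\ref{alg} achieves $\res(z^k)\le\eps$ with probability at least $2/3$. It takes
\[
J\le C_{\kappa,\alpha}\Big[\ln\Big(2+\frac{k\mu D}\eps\Big)+k\Big(\frac N{\delta^2}\Big)^{1/(k\alpha)}\Big]
\]
steps, where $C_{\kappa,\alpha}$ depends only on $\kappa$ and $\alpha$. Each step uses $O\big((1+k^4\sigma^2/(\delta\eps)^2)\ln(NJ)\big)$ calls.
\end{theorem}
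\begin{proof}
Set
\begin{align*}
T_0&=\lceil2\kappa^2\ln(1+\mu D/\beta)\rceil,\\
T&=\Big\lceil\big(9C_1(6400\kappa^4N/\delta^2)^{1/k}\big)^{1/\alpha}\Big\rceil,
\end{align*}
together with $J=T_0+1+kT$ and $G=\lceil8\ln(6NJ)\rceil$. The stated counts follow from $\beta\ge\eps/(3k)$ and $\gamma\ge\delta\eps/(12k^2)$.

Consider the modified run in which an estimate $\hat F_i$ is replaced by $F_i$ whenever its error exceeds $\beta$. By \eqref{eq:mom}, it agrees with the actual run with probability at least $5/6$. We analyze the modified run.

Let $u^*$ be the equilibrium. A step $u\mapsto u^+$ in (1) satisfies
\[
\norm{u^+-u^*}\le\Big(1-\frac1{2\kappa^2}\Big)\norm{u-u^*}+\frac\mu{\ell^2}\beta\sqrt N .
\]
The initial distance is at most $D\sqrt N$. Hence the last two iterates, $u$ and $z^0$, are within $3\beta\sqrt N/\mu$ of $u^*$. The vector
\[
\frac{\ell^2}\mu(u-z^0)-\hat F(u)+F(z^0)
\]
belongs to $(F+\partial g)(z^0)$, and so $\exc_0(z^0)\le13\kappa^2\beta\sqrt N$.

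Apply Proposition~\ref{prop:stage} $k$ times and use $\beta\le5\bar b/4$. This gives
\[
\E\exc_{2k\beta}(z^k)^2\le\Big(\frac{9C_1}{T^\alpha}\Big)^k169\kappa^4\beta^2N\le\frac16\Big(\frac{\delta\bar b}2\Big)^2 .
\]
By Markov's inequality, with probability at least $5/6$ we have $\res(z^k)\le2k\beta+\delta\bar b/2=\eps$.
\end{proof}

\subsection{The staircase and the tolerable bias}
\begin{corollary}\label{cor}
Fix $\kappa>1$ and $\mu D/\eps\ge6$, and let $N\to\infty$.
\begin{itemize}
\item[(a)] If $\eps/b$ is fixed in $(2k,2k+2)$ with an integer $k\ge1$, then
\[
\npot=\tilde\Theta\big((1+\sigma^2/\eps^2)N^{1/k}\big).
\]
For each fixed $\alpha\in(0,\frac2\pi\arcsin\frac1\kappa)$,
\[
\npot\le\nall\le\tilde O\big((1+\sigma^2/\eps^2)N^{1/(k\alpha)}\big).
\]
\item[(b)] Fix $\sigma/\eps$ and let $b$ depend on $N$. Each of $\nall$ and $\npot$ is bounded by a power of $\log N$ if and only if
\[
b=O\Big(\eps\,\frac{\log\log N}{\log N}\Big).
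\]
\end{itemize}
\end{corollary}
\begin{proof}
For (a), apply Theorems~\ref{thm:lower} and~\ref{thm:upper}, with $\delta$ equal to the distance from $\eps/b$ to the nearest even integer.

For (b), write $K_N=\ln N/\ln\ln N$. If $\eps\ge c'K_Nb$ for a constant $c'>0$, apply Theorem~\ref{thm:upper} with $\delta=1$ and $k=\lfloor c'K_N/3\rfloor$. Then $N^{1/(k\alpha)}$ is at most a power of $\log N$.

Otherwise, $\eps/b=o(K_N)$ along a subsequence. Apply Theorem~\ref{thm:lower}(a) with $\delta=1$ and $k=\lceil\eps/2b\rceil$. Along this subsequence $M=O(\log^2N)$, while $N^{1/k}$ outgrows every power of $\log N$.
\end{proof}

\section{Conclusion}
We have quantified what a per-player guarantee costs when local simulators are biased. In strongly monotone games with a fixed condition number, the bias $\eps/\sqrt N$ demanded by a Euclidean analysis can be raised to order $\eps\log\log N/\log N$ at polylogarithmic cost, and no further. For potential games and a fixed ratio $\eps/b>2$ that is not an even integer, the cost is $N^{1/\lfloor\eps/2b\rfloor}$ up to logarithms and the sampling factor $1+\sigma^2/\eps^2$. These statements are asymptotic, and we have not optimized the logarithmic factors.

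Two questions remain open. For games without a potential, our exponents differ by a factor that tends to $1$ as $\kappa\downarrow1$, and we do not know whether the true exponent depends on $\kappa$. Also, the hard games have dense interactions, so the lower bound does not cover interaction graphs of bounded degree.

\end{document}
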